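# Adaptive Transfer Learning for a Functional Mean under a Common Design: A Counterexample and the Price of Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies transfer learning for a functional mean of unknown smoothness when all target curves are observed on one grid. We use the Hölder model of Cai, Kim and Pu, with known upper bounds on the smoothness and on the sub-Gaussian noise level. We show that their adaptive algorithm for this design does not attain its stated rate, and can miss it by an arbitrary power of the grid size.

We then determine the best rate among procedures that never lose the target-only rate. On a fixed grid the price is a logarithmic factor on the source variance. It disappears when the sources have at least as many subjects as the target, and we find its exact constant when it dominates the risk. If the guarantee must also hold for arbitrary sources, a fixed grid permits no gain in rate, and a randomized grid permits a gain of at most half a derivative. One extra design point, drawn with the help of the source data, removes both prices.

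## 1. Introduction

In many longitudinal studies every subject is measured at the same few times. Cai and Yuan (2011) showed that such a common design leaves a discretization error that no number of subjects can remove. Densely sampled curves from a related population can supply the missing detail. Cai, Kim and Pu (2024), hereafter CKP, found the minimax rate for this transfer problem up to logarithmic factors. Wang and Yu (2023) use frequently sampled sources in a related way for piecewise constant signals.

In practice one must decide from the data whether to use the sources. Limits on such decisions are known for multitask classification (Hanneke and Kpotufe, 2022), for model selection under transfer (Hanneke, Kpotufe and Mahdaviyeh, 2023), and for parametric estimation from several sources (Chakraborty and Maity, 2026). In random design regression, adaptation to the smoothness of a source and its offset is possible within logarithmic factors (Lin and Reimherr, 2024). CKP state a similar guarantee for the common design, based on validation with held-out subjects.

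Held-out subjects, however, are measured at the same times as the training subjects. Suppose that a target cohort is examined yearly and that a source cohort shows a seasonal oscillation. The oscillation is exactly what one would like to transfer, yet no target observation can confirm or contradict it. This paper determines the cost of that obstruction.

### 1.1. Problem formulation

There are $n$ independent copies of a target curve on $[0,1]$ with mean $f$. There are also $K$ source samples, the $k$th consisting of $n_s$ independent copies of a curve with mean $f_k$. Put $N=Kn_s$. Observing a curve $X$ at $x$ returns $X(x)+\epsilon$. The samples are independent, and within each sample the errors are i.i.d. and independent of the curves.

**Assumption 1.** The curves are jointly measurable. In each sample, for all $x\in[0,1]$ and $\lambda\in\mathbb R$,
$$\mathbb E\exp\{\lambda(X(x)+\epsilon-\mathbb EX(x))\}\le e^{\sigma^2\lambda^2/2}.$$

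For centered errors, this is the sub-Gaussian condition of CKP up to a constant factor in $\sigma$.

The target has a fixed grid of $m$ points, and the sources share a fixed grid of $m_s\ge m$ points. The gaps, including those to the endpoints, are at most $C_0/m$ and $C_0/m_s$. We also allow $q$ extra target points $U_1,\dots,U_q$, shared by all target subjects, where $0\le q\le m$. They are *blind* if they are drawn from any joint law independently of the data, and *guided* if they may depend on the source data. The setting of CKP is $q=0$.

Let $\mathcal H_\gamma$ consist of the functions bounded by $M$ whose derivative of order $\lceil\gamma\rceil-1$ is Hölder with exponent $\gamma-\lceil\gamma\rceil+1$ and constant $L$. Fix an integer $d\ge1$. For $\alpha,\beta\in(0,d]$ consider two classes of laws:
$$\mathcal P(\alpha,\beta):\ f,f_k\in\mathcal H_\alpha\text{ and }f-f_k\in\mathcal H_\beta\text{ for all }k;\qquad \mathcal T(\alpha):\ f\in\mathcal H_\alpha .$$
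The first is the model of CKP, who write $\alpha_m,\alpha_\delta$ for $\alpha,\beta$. The second leaves the source means unrestricted.

A *procedure* is a rule for the extra points together with an estimator $\hat f$. Its maximal risk on a class $\mathcal C$ is $\mathcal R(\mathcal C)=\sup_{\mathcal C}\mathbb E\|\hat f-f\|^2$, where $\|\cdot\|$ is the $L^2[0,1]$ norm. The target-only rate and the transfer rate are
$$r(\alpha)=\frac1n+m^{-2\alpha},\qquad R(\alpha,\beta)=\frac1n+\big(m^{-2\alpha}\wedge\rho\big),\quad\text{where }\rho=m^{-2\beta}+m_s^{-2\alpha}+\frac1N .$$

A procedure is *safe* if $\mathcal R(\mathcal P(\alpha,\beta))\lesssim r(\alpha)$ for all $\alpha,\beta\le d$. It is *robust* if $\mathcal R(\mathcal T(\alpha))\lesssim r(\alpha)$ for all $\alpha\le d$. Every procedure that attains $R(\alpha,\beta)$ adaptively is safe. Robustness excludes negative transfer from any source whatever.

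### 1.2. Our contribution

We first show that Theorem 2.4 of CKP is false as stated. On equispaced grids, their adaptive algorithm can have risk of order $m^{-2\alpha}$ even when every source mean equals $f$. Their minimax rates are unaffected.

We then find what can be attained. Define
$$\Lambda=\log\Big(e+\frac1{Nr(d)}\Big),\qquad \pi_{\rm safe}=\frac{m^{-2\alpha}\wedge(\Lambda/N)}{q+1},\qquad \pi_{\rm rob}=\frac{m^{-2\alpha}}{q+1}.$$
With $q$ blind points, the best risk on $\mathcal P(\alpha,\beta)$ has order $R+\pi_{\rm safe}$ among safe procedures and $R+\pi_{\rm rob}$ among robust ones. In each case one procedure attains the bound for all $\alpha,\beta\le d$, with no logarithmic gap. With one guided point, a robust procedure attains $R$ itself.

As an illustration, take $\alpha=1$, $\beta=2$, $d=3$, $K=1$, equispaced grids, $m_s=m^2$, $N=m^4$ and $n=m^5$.

| Procedure | Extra points | Order of the risk on $\mathcal P(1,2)$ |
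|---|---|---|
| Minimax, smoothness known | any $q\le m$ | $m^{-4}$ |
| Adaptive algorithm of CKP | none | at least $m^{-2}$ |
| Best safe | none | $m^{-4}\log m$, with sharp constant $8\sigma^2$ |
| Best safe | $\lceil\log m\rceil$ blind | $m^{-4}$ |
| Best robust | none | $m^{-2}$ |
| Best robust | $m$ blind | $m^{-3}$ |
| Best robust | one guided | $m^{-4}$ |

Thus common designs with the same minimax rate can have very different adaptive rates.

### 1.3. Organization and notation

Section 2 treats fixed and blind designs, and Section 3 treats guided designs. Section 4 discusses limitations, and Section 5 contains the proofs. Results of CKP are cited by their arXiv numbering.

The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, never depend on $n,m,n_s,m_s,K$ or $q$. We write $a\ll b$ for $a=o(b)$ and $[z]_t=(z\wedge t)\vee(-t)$. At a design point, $\bar Y$, $\bar Y_k$ and $\bar Y_s$ are the average observations in the target, in source $k$ and in the pooled sources.

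## 2. Adaptive transfer learning under a fixed or randomized common design

### 2.1. Methodology and upper bound

We use interpolation operators whose norm is close to one. Fix $\eta\in(0,1/4]$.

**Lemma 2.1.** *There is a linear operator $Pg(x)=\sum_yw_y(x)g(y)$, with $y$ ranging over the fixed target grid, such that $\sum_y|w_y(x)|\le1+\eta$ for all $x$, and $\|g-Pg\|_\infty\lesssim m^{-\gamma}$ for all $g\in\mathcal H_\gamma$ and $\gamma\le d$.*

Let $P_s$ be the corresponding operator for the source grid, and put
$$\hat f_0=P\bar Y,\qquad h=f-Pf,\qquad Z=(I-P)P_s\bar Y_s .$$
The function $h$ is the part of $f$ that the target grid misses, and $Z$ estimates it from the sources. With known smoothness, one of $\hat f_0$ and $\hat f_0+Z$ is optimal. This gives the rate of CKP without logarithms, and extra points do not improve it.

**Proposition 2.2 (The minimax risk).** *For every $q\le m$, with blind or guided points, the infimum of $\mathcal R(\mathcal P(\alpha,\beta))$ over all procedures has order $R(\alpha,\beta)$.*

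Our adaptive procedure accepts the part of $Z$ that exceeds a threshold. It accepts the remainder only up to the size of the residuals seen at the extra points.

**Algorithm 1** (threshold $t\in(0,\infty]$).

1. Draw $U_1,\dots,U_q$ independently and uniformly from $[0,1]$.
2. Compute $W_l=\bar Y(U_l)-\hat f_0(U_l)$ and $S=(q^{-1}\sum_lW_l^2)^{1/2}$. If $q=0$, set $S=0$.
3. Output the following, with the last term read as zero if $\|[Z]_t\|=0$:
$$\hat f=\hat f_0+(Z-[Z]_t)+\Big(1\wedge\frac{S}{\|[Z]_t\|}\Big)[Z]_t .$$

For $q=0$ this is pointwise soft thresholding (Donoho and Johnstone, 1994). The idea of confining a source-based estimate to a set supported by the target data also appears in Hanneke and Kpotufe (2024).

The exact constant concerns the regime
$$\Lambda\to\infty,\qquad m^{-2\beta}+m_s^{-2\alpha}\ll\Lambda/N\ll m^{-2\alpha}.\tag{1}$$

**Theorem 2.3 (Upper bound under a blind design).** *Let $\kappa=(1+\eta)(2+\eta)$. The following hold for all $\alpha,\beta\le d$.*

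*(a) With $t=\infty$, Algorithm 1 is robust and $\mathcal R(\mathcal P(\alpha,\beta))\lesssim R(\alpha,\beta)+\pi_{\rm rob}$.*

*(b) With $t=\kappa\sigma\sqrt{2\Lambda/N}$, it is safe and $\mathcal R(\mathcal P(\alpha,\beta))\lesssim R(\alpha,\beta)+\pi_{\rm safe}$.*

*(c) If $q=0$ and (1) holds, the risk in (b) is at most $(2\kappa^2+o(1))\sigma^2\Lambda/N$. The constant $2\kappa^2$ tends to $8$ as $\eta\downarrow0$.*

If $N\ge m^{2\alpha}$ then $\Lambda\lesssim\log(eN)$, and otherwise $R(\alpha,\beta)=r(\alpha)$. Part (b) with $q=0$ therefore shows that, when $\sigma$ is known, the bound announced by CKP is attainable by a different estimator. One logarithm on the source variance replaces all their squared logarithms.

### 2.2. Matching lower bound

**Theorem 2.4 (Lower bound under a blind design).** *Let $\alpha,\beta\le d$, and let the $q\le m$ blind points have any joint law.*

*(a) Every robust procedure satisfies $\mathcal R(\mathcal P(\alpha,\beta))\gtrsim R(\alpha,\beta)+\pi_{\rm rob}$.*

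*(b) Every safe procedure satisfies $\mathcal R(\mathcal P(\alpha,\beta))\gtrsim R(\alpha,\beta)+\pi_{\rm safe}$.*

*(c) If $q=0$ and (1) holds, every safe procedure satisfies $\mathcal R(\mathcal P(\alpha,\beta))\ge(8-o(1))\sigma^2\Lambda/N$.*

Under (1) we have $R\ll\Lambda/N$. Hence, in the fixed design model of CKP, no estimator attains the minimax rate for all smoothness indices at once. There is a phase transition at $N\asymp n\wedge m^{2d}$. Above it, $\Lambda$ is bounded and adaptation is free. Below it, if (1) holds and $R\asymp1/N$, the minimax rate is restored if and only if $q\gtrsim\Lambda$. Order $\log m$ blind points always suffice.

Logarithmic penalties are classical in pointwise estimation (Lepski, 1990; Brown and Low, 1996), and our proof uses their change of measure argument. Here the penalty arises under integrated loss, because the source curves may fluctuate in a single direction about which the target grid says nothing.

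For robust procedures the price is polynomial. With $q=0$ the best rate is $r(\alpha)$, so nothing is gained from the sources. Now let $q=m$ and $\beta>\alpha$, and let $n,N,m_s$ be large enough that $R\asymp m^{-2\beta}$. The best robust rate is
$$m^{-2\min(\beta,\ \alpha+1/2)} .$$
This is a second phase transition, at $\beta=\alpha+1/2$. The lower bound covers every fully randomized grid of $m$ points drawn independently of the data, since a procedure may ignore the fixed points.

### 2.3. Failure of validation on the target grid

We recall the algorithm $\mathcal A_{\rm ALC}$ of CKP on equispaced grids. Its base fit has a degree $p$ and a constant $B\ge1$. For a grid of $m$ points it divides $[0,1]$ into $\lceil m/(2B(p+1))\rceil$ equal blocks. In each block it picks one observation uniformly from each subject and fits a polynomial of degree $p$ by least squares. The polynomial is replaced by zero if its supremum norm exceeds a threshold, which is $\log n_s$ for the source fit.

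The target has $2n$ subjects, split into training and test halves. The conventional candidate is the base fit to the training half. The transfer candidate is the base fit to the pooled sources plus a base fit to the training residuals. The three fits may use different $p$ and $B$. The candidate with the smaller squared error on the test half is selected, and the outputs of a fixed number of repetitions are averaged.

**Theorem 2.5 (A counterexample).** *Let the grids be $\{j/m\}_{j=1}^m$ and $\{j/m_s\}_{j=1}^{m_s}$. Fix $\alpha,\beta$, the tuning constants and the number of repetitions. Suppose that $m\to\infty$, $m_s/m\to\infty$, $n\wedge N\ge m^{2\alpha}$ and $n_s\ge3$. Then the averaged output of $\mathcal A_{\rm ALC}$ satisfies*
$$\mathcal R(\mathcal P(\alpha,\beta))\gtrsim m^{-2\alpha}.$$
*The bound holds at a law with $f_1=\dots=f_K=f$ and nondegenerate Gaussian errors.*

For $\alpha=1$, an integer $\beta\ge2$, $m_s=m^\beta$ and $n=N=m^{2\beta}$, the bound stated by CKP is $O(m^{-2\beta}\log^2m)$. The actual maximal risk is at least $cm^{-2}$.

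## 3. Adaptive transfer learning under a guided common design

Source data often exist before the target study begins. They can then indicate where the target should be checked.

### 3.1. Methodology and upper bound

We use volume sampling, a device due to Ermakov and Zolotukhin (1960) and developed for least squares by Dereziński and Warmuth (2017).

**Algorithm 2** (a space $V\subset L^2[0,1]$ of dimension $p$, computed from the source data).

1. If $p=0$, output $\hat f_0$. Otherwise take an orthonormal basis $\psi_1,\dots,\psi_p$ of $V$.
2. Draw $(U_1,\dots,U_p)$ from the density $(\det[\psi_a(u_l)]_{a,l})^2/p!$.
3. Output $\hat f_0+\sum_ac_a\psi_a$, where $\sum_ac_a\psi_a(U_l)=\bar Y(U_l)-\hat f_0(U_l)$ for every $l$.

For $V=\operatorname{span}(Z)$, this draws one point with density proportional to $Z^2$ and rescales $Z$ to match the target residual there.

The algorithm also handles the case in which only some sources are related to the target. For nonempty $A\subset\{1,\dots,K\}$, let $\mathcal P_A(\alpha,\beta)$ impose the conditions on $f_k$ only for $k\in A$. Let $R_A$ be $R$ with $N$ replaced by $|A|n_s$, and put $Z_k=(I-P)P_s\bar Y_k$.

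**Theorem 3.1 (Upper bound under a guided design).** *The following hold for all $\alpha,\beta\le d$.*

*(a) With $V=\operatorname{span}(Z)$, Algorithm 2 uses at most one extra point, is robust, and satisfies $\mathcal R(\mathcal P(\alpha,\beta))\lesssim R(\alpha,\beta)$.*

*(b) Let $K\le m$. With $V=\operatorname{span}(Z_1,\dots,Z_K)$, it uses at most $K$ extra points. It satisfies $\mathcal R(\mathcal T(\alpha))\lesssim Kr(\alpha)$, and $\mathcal R(\mathcal P_A(\alpha,\beta))\lesssim KR_A(\alpha,\beta)$ for every nonempty $A$.*

### 3.2. Matching lower bound

Part (a) is optimal by Proposition 2.2. For fixed $K$, the number of points in part (b) cannot be lowered even by one.

**Theorem 3.2 (Lower bound under a guided design).** *Let $\alpha,\beta\le d$. Every robust procedure with $q\le m\wedge(K-1)$ guided points satisfies*
$$\max_k\mathcal R(\mathcal P_{\{k\}}(\alpha,\beta))\gtrsim r(\alpha)/K^2 .$$

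So for fixed $K$, a robust procedure with $K$ guided points attains $R_A$ without knowing $A$. With $K-1$ points, its worst case has the target-only rate.

## 4. Discussion

Under a common design, the sources contribute information only between the target design points. The minimax rate does not depend on whether that information can be checked, but the adaptive rate does.

Some limits of these results should be noted. The threshold in Theorem 2.3(b) uses $\sigma$, although the robust procedures do not. The constant $8$ refers to the normalization in Assumption 1. The logarithmic lower bound uses source curves that fluctuate at the scale of the target grid. The model of CKP permits this, and we have not determined the price when the curves themselves are uniformly smooth. The terms $\pi_{\rm rob}$ and $m^{-2\alpha}/K^2$ are obtained with deterministic curves and do not rely on that feature.

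We also leave open the optimal dependence on a growing $K$ in Theorems 3.1(b) and 3.2. Nothing here contradicts the results of CKP for independent designs.

## 5. Proofs

### 5.1. Proof of Lemma 2.1 and basic estimates

Let $b=C_0/m$, and let $H$ be a large constant. If $dHb>1/2$, then $m$ is bounded and $P=0$ suffices. Otherwise, for $x\le1/2$ and $0\le i<d$, let $y_i$ be the grid point nearest to $x+iHb$, with ties broken to the left. For $x>1/2$ use $x-iHb$. Define $Pg(x)$ as the value at $x$ of the Lagrange interpolant of $g$ at these nodes.

After an affine change of variable sending $x$ to $0$, the nodes lie within $1/H$ of $0,1,\dots,d-1$. The weights therefore tend uniformly to $(1,0,\dots,0)$ as $H\to\infty$. Choose $H$ so that their absolute sum is at most $1+\eta$.

For $g\in\mathcal H_\gamma$, interpolation reproduces the Taylor polynomial of degree $\lceil\gamma\rceil-1$ at $x$. The remainder at each node is at most $L(dHb)^\gamma$. This proves the lemma. ∎

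Three consequences will be used repeatedly. On $\mathcal T(\alpha)$, Minkowski's inequality gives
$$\|h\|_\infty\lesssim m^{-\alpha},\qquad \sup_x\mathbb E\big(\hat f_0(x)-Pf(x)\big)^2\le4\sigma^2/n.\tag{2}$$

Next, the weights that define $Z(x)$ have absolute sum at most $\kappa$. Apply Hölder's inequality within each subject and independence between subjects. It follows that $\zeta(x)=Z(x)-\mathbb EZ(x)$ is sub-Gaussian with variance proxy $v=\kappa^2\sigma^2/N$.

Finally, let $\bar f=K^{-1}\sum_kf_k$. Then
$$\mathbb EZ=(I-P)\bar f+(I-P)(P_s\bar f-\bar f).$$
On $\mathcal P(\alpha,\beta)$, convexity gives $\bar f\in\mathcal H_\alpha$ and $f-\bar f\in\mathcal H_\beta$. Since $m_s\ge m$,
$$\|\mathbb EZ\|_\infty\lesssim m^{-\alpha},\qquad \mathbb E\|Z-h\|^2\lesssim\rho.\tag{3}$$

For the lower bounds, fix a smooth $\phi:\mathbb R\to[0,1]$ with compact support in $(0,1)$ and $\|\phi\|^2\ge1-\eta$. For an integer $D$, the bump $\phi_j(x)=\phi(Dx-j+1)$ is supported in the *cell* $((j-1)/D,j/D)$. By scaling and disjointness of supports, for a small $c>0$,
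$$\max_j|a_j|\le cD^{-\gamma}\quad\Longrightarrow\quad a_0+\sum_{j=1}^Da_j\phi_j\in\mathcal H_\gamma.\tag{4}$$
Measurement errors are zero in all constructions except that of Section 5.5. Variables denoted by $\xi$ or $G$ are independent standard normal.

### 5.2. Proof of Proposition 2.2

By (2) and (3), the estimators $\hat f_0$ and $\hat f_0+Z$ have risks $O(r(\alpha))$ and $O(1/n+\rho)$. This gives the upper bound.

For the lower bound, it suffices to obtain each of
$$1/n,\qquad m^{-2(\alpha\vee\beta)},\qquad m_s^{-2\alpha},\qquad m^{-2\alpha}\wedge N^{-1}.$$
For the first, take zero source curves and constant target curves $a+\sigma\xi_i$ with $|a|\le M$. This is the bounded normal mean problem, whose risk has order $1/n$.

For the others, let every target curve equal $f=\theta\sum_{j\in J}\omega_j\phi_j$, with independent uniform signs $\omega_j$. In each case below we give the statistician information $\mathcal S$ that determines the source data and leaves the signs conditionally independent.

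Given $\mathcal S$ and the randomization of the procedure, the target design is determined, and it meets at most $2m$ cells. Reveal the signs of those cells as well. This determines the target data and leaves the conditional law of the other signs unchanged. The Bayes risk is therefore at least
$$\frac{\theta^2\|\phi\|^2}{D}\Big(\sum_{j\in J}\mathbb E\operatorname{Var}(\omega_j\mid\mathcal S)-2m\Big).\tag{5}$$

(i) Take $D=4m$, all cells, $\theta=cD^{-(\alpha\vee\beta)}$ and zero source curves. Then $\mathcal S$ is trivial and the bracket in (5) equals $2m$.

(ii) Take $D=4m_s$ and $\theta=cD^{-\alpha}$. Let $J$ index the cells containing no source design point, and let all source curves equal $f$. Again $\mathcal S$ is trivial, and the bracket is at least $3m_s-2m\ge m_s$.

(iii) Take $D=4m$, all cells, and $\theta^2=c^2D^{-2\alpha}\wedge\sigma^2/(5N)$. Let the $i$th source curve be $\sum_j(\theta\omega_j+\sigma\xi_{ij})\phi_j$, and let $\mathcal S$ consist of all these coefficients. With $s^2=N\theta^2/\sigma^2\le1/5$, the posterior mean of $\omega_j$ has the law of $\tanh(s^2\omega_j+sG)$. Hence $\mathbb E\operatorname{Var}(\omega_j\mid\mathcal S)\ge1-s^4-s^2\ge3/4$, and the bracket is at least $m$.

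By (4), all these laws lie in $\mathcal P(\alpha,\beta)$. In each case (5) is at least a constant multiple of $\theta^2$. ∎

### 5.3. Proof of Theorem 2.3

Write $W_l=h(U_l)+e_l$. By (2), $\mathbb Ee_l^2\le9\sigma^2/n$ and $\mathbb ES^2\lesssim r(\alpha)$ on $\mathcal T(\alpha)$.

*Safety and robustness.* The definition of $\hat f$ gives
$$\|\hat f-f\|\le\|\hat f_0-f\|+\|Z-[Z]_t\|+S .$$
For $t=\infty$ the middle term vanishes, so the procedure is robust.

For $t^2=2v\Lambda$, use $|Z-[Z]_t|\le|\mathbb EZ|+(|\zeta|-t)_+$. At every $x$,
$$\mathbb E(|\zeta(x)|-t)_+^2\le\int_0^\infty4y\,e^{-(t+y)^2/(2v)}dy\le4ve^{-\Lambda}\le4\kappa^2\sigma^2r(d).$$
Together with (3) and $r(d)\le r(\alpha)$, this proves safety.

*The transfer bound.* Comparing $\hat f$ with $\hat f_0+Z$ gives
$$\|\hat f-f\|\le\|\hat f_0-Pf\|+\|Z-h\|+\big(\|[Z]_t\|-S\big)_+.\tag{6}$$
Put $a=\|[h]_t\|$, $S_0^2=q^{-1}\sum_l[h(U_l)]_t^2$ and $S_e^2=q^{-1}\sum_le_l^2$, with $S_0=S_e=0$ if $q=0$. Clipping is 1-Lipschitz, and $S\ge S_0-S_e$. Therefore
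$$\big(\|[Z]_t\|-S\big)_+\le\|Z-h\|+|a-S_0|+S_e .$$

If $q\ge1$ and $a>0$, then $\mathbb ES_0^2=a^2$ and
$$\mathbb E(a-S_0)^2\le\frac{\operatorname{Var}(S_0^2)}{a^2}\le\frac{\int[h]_t^4}{qa^2}\le\frac{\|[h]_t\|_\infty^2}{q}.$$
If $a=0$, the left side is zero. If $q=0$, it is at most $\|[h]_t\|_\infty^2$. In all cases (2), (3) and (6) yield
$$\mathcal R(\mathcal P(\alpha,\beta))\lesssim\frac1n+\rho+\frac{t^2\wedge m^{-2\alpha}}{q+1}.$$
Taking the minimum with the bound $r(\alpha)$ proves (a) and (b).

For (c), the last term of (6) is at most $t$. Under (1), $1/n\le r(d)\ll1/N$ and $\rho\ll\Lambda/N$, so the other two terms have second moment $o(t^2)$. The risk is thus at most $(1+o(1))t^2$. ∎

### 5.4. Proof of Theorem 2.4

Write $\mathcal R=\mathcal R(\mathcal P(\alpha,\beta))$. Proposition 2.2 gives
$$\mathcal R\gtrsim R(\alpha,\beta)\ge r(d).\tag{7}$$

*A function that the design misses.* Take $D=\lceil m/\eta\rceil$. At least $D-m\ge2q+1$ cells contain no fixed target point. From these, form $2q+1$ disjoint groups of $\lfloor(D-m)/(2q+1)\rfloor$ cells each.

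The extra points meet at most $q$ groups. By averaging, some deterministic group is missed with probability at least $(q+1)/(2q+1)$. Let $\Omega$ be the event that it is missed, and let $g$ be the sum of its bumps. Then $0\le g\le1$, and on $\Omega$ the function $g$ vanishes at every target design point. Moreover,
$$\mathbb P(\Omega)\ge1/2,\qquad\|g\|^2\asymp1/(q+1).$$
If $q=0$, then $\mathbb P(\Omega)=1$ and $\|g\|^2\ge(1-\eta)^2$.

*Part (a).* Let $\theta=cD^{-\alpha}$, and let every source curve equal $\theta g$. Compare the law whose target curves are zero with the law whose target curves are $\theta g$. The first lies in $\mathcal T(d)$ and the second in $\mathcal P(\alpha,\beta)$.

On $\Omega$ the two laws produce identical data, so the two losses sum to at least $\theta^2\|g\|^2/2$. Robustness gives $\mathcal R+Cr(d)\gtrsim\pi_{\rm rob}$. Combining this with (7) proves (a).

*Parts (b) and (c).* Let $\mathbb P_\theta$ be the law under which
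$$\text{each target curve is }2\theta g,\qquad\text{the $i$th source curve is }(\theta+\sigma\xi_i)(2g-1),\quad i\le N.$$
Assumption 1 holds because $|2g-1|\le1$. Each difference $f-f_k$ is the constant $\theta$. Choose
$$\theta^2=\frac{c^2D^{-2\alpha}}4\wedge\frac{2(1-\eta)\sigma^2\Lambda}{N},\qquad\Delta=2\theta\|g\| .$$
By (4), $\mathbb P_\theta\in\mathcal P(\alpha,\beta)$. Also $\mathbb P_0\in\mathcal P(d,d)$ and $\Delta^2\asymp\pi_{\rm safe}$.

Let $\Lambda_0\ge2$ be a constant chosen below. If $\Delta^2<1/N$ or $\Lambda\le\Lambda_0$, then $\pi_{\rm safe}\lesssim m^{-2\alpha}\wedge N^{-1}\le R(\alpha,\beta)$, and (b) follows from (7). Assume that neither holds. In particular $Nr(d)=(e^\Lambda-e)^{-1}\le2e^{-\Lambda}$.

Let $E=\Omega\cap\{\|\hat f\|>\eta\Delta\}$. Safety and Markov's inequality give
$$\mathbb P_0(E)\le\frac{Cr(d)}{\eta^2\Delta^2}\le C'e^{-\Lambda}.$$

On $\Omega$ all target observations are zero under both laws. Thus $E$ is determined, in the same way under both, by the randomization of the procedure and the $N$ source coefficients. Those coefficients are i.i.d. normal with variance $\sigma^2$ and mean $0$ or $\theta$.

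Under $\mathbb P_\theta$ their log likelihood ratio has the law of $s^2/2+sG$, where $s^2=N\theta^2/\sigma^2\le2(1-\eta)\Lambda$. Splitting according to whether $G\le\Lambda^{1/4}$ gives
$$\mathbb P_\theta(E)\le C'\exp\big(-\eta\Lambda+\sqrt2\,\Lambda^{3/4}\big)+\mathbb P(G>\Lambda^{1/4}).$$
The right side tends to zero as $\Lambda\to\infty$. Choose $\Lambda_0$ so that it is at most $1/4$ for $\Lambda>\Lambda_0$.

Under $\mathbb P_\theta$ we have $\|f\|=\Delta$, so $\|\hat f-f\|\ge(1-\eta)\Delta$ on $\Omega\setminus E$. Hence
$$\mathcal R\ge(1-\eta)^2\Delta^2\big(\mathbb P(\Omega)-\mathbb P_\theta(E)\big).$$
Together with (7), this proves (b).

Under the conditions of (c), eventually $\theta^2=2(1-\eta)\sigma^2\Lambda/N$, $\Delta^2\ge1/N$ and $\Lambda>\Lambda_0$. The last display then gives
$$\mathcal R\ge\big(8(1-\eta)^5-o(1)\big)\sigma^2\Lambda/N .$$
Since $\eta$ is arbitrary, (c) follows. ∎

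### 5.5. Proof of Theorem 2.5

Let $\varphi$ be a nonzero smooth function supported in $[1/4,3/4]$. Let all target and source curves equal
$$f(x)=cm^{-\alpha}\sum_{j=1}^m\varphi(mx-j+1).$$
This function lies in $\mathcal H_\alpha$, has $\|f\|^2\asymp m^{-2\alpha}$, and vanishes within $1/(4m)$ of every target point. Take centered Gaussian errors, with variance $\sigma^2$ in the sources and $\sigma^2(1\wedge n/(Nm))$ in the target. The two variances are equal when $n\ge Nm$.

Consider one repetition, with $m$ large. Call a source block *relevant* if it contains a target point. Source blocks are shorter than $1/(4m)$, so there are $m$ relevant blocks and $f$ vanishes on each.

*The random picks.* Every block contains between $p+1$ and $C$ points of its own grid. After the block is rescaled to unit length, these points are separated by a constant. Hoeffding's inequality gives an event of probability at least $1-Cme^{-c(n\wedge N)}\to1$ on which every grid point, in each block of the conventional fit and each relevant source block, is picked by a fixed positive fraction of the subjects.

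Condition on the split and on picks in this event. In each of these blocks, the least squares Gram matrix has smallest eigenvalue at least a constant times the number of subjects.

*The conventional candidate.* All target observations are pure noise. The fitted coefficients are therefore centered Gaussian with variances $O(1/(Nm))$. The same holds for the entries of the vector $y\in\mathbb R^m$ of test averages. By a union bound, with probability tending to one, the conventional candidate $\hat f_{\rm CL}$ satisfies
$$\|\hat f_{\rm CL}\|_\infty^2+\max_jy_j^2\lesssim\frac{\log m}{Nm}.\tag{8}$$
Thresholding can only reduce the left side.

Up to a common positive factor and a common additive term, the test error of a candidate $\hat g$ is
$$Q(\hat g)=m^{-1}\sum_j\big(y_j-\hat g(j/m)\big)^2 .$$
On the event (8), $Q(\hat f_{\rm CL})=o(1/N)$.

*The transfer candidate.* Let $z_j$ be the value at $j/m$ of the source fit before thresholding. The $z_j$ are independent centered Gaussian variables, independent of $y$. Each is a linear combination of $N$ errors with weights summing to one, so its variance is at least $\sigma^2/N$.

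The same union bound shows that, with probability tending to one, the source fit is $O(\sqrt{(\log m)/N})=o(1)$ on all relevant blocks. The threshold $\log n_s>1$ is then inactive there.

The residual fit is a piecewise polynomial, whether or not it is thresholded. Its values on the target grid lie in a deterministic subspace $F\subset\mathbb R^m$ with
$$\dim F\le(p+1)\lceil m/(2B(p+1))\rceil\le3m/4 .$$
So, with probability tending to one, the transfer candidate has $Q\ge m^{-1}\operatorname{dist}^2(y-z,F)$.

In distribution, $z$ is the sum of a centered Gaussian vector with covariance $(\sigma^2/N)I$ and an independent vector. Hence $(N/\sigma^2)\operatorname{dist}^2(y-z,F)$ is a mixture of noncentral chi-squared variables with at least $m/4$ degrees of freedom. It exceeds $m/5$ with probability tending to one, and then $Q\ge\sigma^2/(5N)$.

*Conclusion.* With probability tending to one, every repetition selects the conventional candidate. By (8) and $N\ge m^{2\alpha}$, the averaged output then has norm $o(m^{-\alpha})$. Its risk is at least $(1-o(1))\|f\|^2$. ∎

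### 5.6. Proof of Theorem 3.1

We include the standard volume sampling calculation. Condition on the source data, the target curves, and the target errors at the fixed grid. Suppose that $p\ge1$.

Let $\nu$ be the law of an average of $n$ target errors, and let $\mu$ be the product of Lebesgue measure on $[0,1]$ and $\nu$. With $\bar X$ the average target curve, define
$$w(x,e)=\bar X(x)+e-\hat f_0(x).$$
Regard functions of $x$ as functions of $(x,e)$. The pairs formed by the extra points and their average errors have density $(\det[\psi_a(u_l)])^2/p!$ with respect to $\mu^{\otimes p}$. Let $\Pi$ denote interpolation into $V$ at these pairs. The algorithm outputs $\hat f_0+\Pi w$.

Take any $g\in L^2(\mu)$. By Cramer's rule, the $a$th coefficient of $\Pi g$ is a ratio of determinants, whose numerator has $\psi_a$ replaced by $g$. In its second moment, the denominator cancels against the sampling density.

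Andréief's identity states that, for $g_1,\dots,g_p\in L^2(\mu)$,
$$\frac1{p!}\int\big(\det[g_a(x_l)]\big)^2d\mu^{\otimes p}=\det[\langle g_a,g_b\rangle_\mu].$$
By Hadamard's inequality, each coefficient thus has second moment at most $\|g\|_\mu^2$. So the conditional expectation of $\|\Pi g\|^2$ is at most $p\|g\|_\mu^2$.

Now let $z\in V$ be any function of the source data, and apply this bound to $g=w-z$. We have $\Pi z=z$, and (2) gives $\mathbb E\|w-h\|_\mu^2\le9\sigma^2/n$. If $\dim V\le q$ with $q\ge1$, it follows that
$$\mathbb E\|\hat f-f\|^2\lesssim q\big(1/n+\mathbb E\|z-h\|^2\big).\tag{9}$$
The case $p=0$, in which $z=0$ and $\hat f=\hat f_0$, is covered by the same bound.

Taking $z=0$ in (9) gives the bounds on $\mathcal T(\alpha)$. For (a), also take $z=Z$ and use (3). For (b), take $z=|A|^{-1}\sum_{k\in A}Z_k$ and apply (3) to the sources in $A$. In each case the smaller of the two bounds is the stated rate. ∎

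### 5.7. Proof of Theorem 3.2

Take $D=4m$. From the cells containing no fixed target point, form $q+1$ disjoint groups of $\lfloor3m/(q+1)\rfloor$ cells. Let $g_k$ be the sum of the bumps in group $k$, and put $\theta=cD^{-\alpha}$. Let the curves of source $k$ equal $\theta g_k$ for $k\le q+1$, and zero for larger $k$.

The source data are deterministic, so the guided points have a fixed law. They always miss at least one group. Hence some group $k$ is missed with probability at least $1/(q+1)$.

On that event, target curves equal to zero and target curves equal to $\theta g_k$ produce identical data. The two laws lie in $\mathcal T(d)$ and $\mathcal P_{\{k\}}(\alpha,\beta)$ respectively. As in the proof of Theorem 2.4(a),
$$\mathcal R(\mathcal P_{\{k\}}(\alpha,\beta))+Cr(d)\ge\frac{\theta^2\|g_k\|^2}{2(q+1)}\gtrsim\frac{m^{-2\alpha}}{K^2}.$$
Since $\mathcal P(\alpha,\beta)\subset\mathcal P_{\{k\}}(\alpha,\beta)$, Proposition 2.2 also gives $\mathcal R(\mathcal P_{\{k\}}(\alpha,\beta))\gtrsim r(d)\ge1/n$. The two bounds together prove the theorem. ∎
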